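\documentclass[a4paper, 12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[top=2cm,bottom=2cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\let\div\relax
\DeclareMathOperator{\div}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}[1]{\mathcal{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Strategic geometric graphs need not settle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the time-dependent, discounted version of the curvature mean field game of Bertucci and Rakotomalala, in which each node of a limit geometric graph on a closed manifold pays the scalar curvature of the graph at its position. The coupling is the Laplacian of the logarithm of the density. When the noise exceeds a threshold depending only on the dimension and on the weight of the coupling, we prove that a smooth equilibrium exists for every smooth positive initial density, with bounds that are uniform in time. The game always has exactly one stationary equilibrium, but it need not describe the long run. In dimension at least three, and for all positive values of the parameters, we find a $C^0$-dense and $C^2$-open set of metrics for which, from a generic smooth positive initial density, there is no smooth equilibrium whose log-density converges uniformly. Above the noise threshold, these games thus have smooth equilibria and none of them converges, even weakly.
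\end{abstract}

\tableofcontents

\section{Introduction}

In this paper, we ask whether a large network whose nodes compete for low curvature reaches a steady state. We show that the answer can be negative, although the steady state is unique.

Mean field games (MFG) were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}. Bertucci and Rakotomalala \cite{BR} proposed to use them to describe networks shaped by their own nodes. A node is a point of a Riemannian manifold $(M,g)$, it is linked to the nearby nodes, and it changes its links by moving. In the limit the graph is a density $m$ on $M$, and its Ollivier curvature \cite{Ol} becomes a weighted Ricci tensor \cite{ALP}. The example in \cite{BR} that makes use of this geometry is the \emph{curvature mean field game}, where each node pays the trace of that tensor. Its time-dependent form is
\begin{equation}\label{sys:MFG}\tag{CMFG}
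\begin{cases}
-\partial_t v-\nu\Delta v+\frac12|\nabla v|^2+rv=R^g-\kappa\Delta\log m &\text{on }[0,\infty)\times M,\\
\partial_t m-\nu\Delta m-\div(m\nabla v)=0&\text{on }[0,\infty)\times M,\\
m_{t=0}=m_0,\qquad v\text{ bounded},
\end{cases}
\end{equation}
where $R^g$ is the scalar curvature of $M$, $\nu>0$ is the noise, $r>0$ is the discount rate and $\kappa>0$. Only the stationary system is treated in \cite[Section 2.6]{BR}, where it is reduced to a scalar elliptic equation. The existence theorem of that paper concerns smoothing couplings, and does not apply to \eqref{sys:MFG}. Two questions therefore remain: does the dynamic game have equilibria, and do they approach the stationary one?

The difficulty of the first question is that the coupling has the same order as the diffusion and is singular where $m$ vanishes. The regularity theory for local couplings, see for instance \cite{CG}, deals with functions of $m$ alone. Qian \cite{Qi} recently solved a one-dimensional game whose cost involves an integral of a function of $\partial_xm$. We are not aware of an earlier result on classical solutions of \eqref{sys:MFG}.

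On the second question, convergence to the stationary state is known for monotone and mildly non-monotone couplings with a small discount, by the works of Cardaliaguet and Porretta \cite{CP} and of Cirant and Porretta \cite{CiP}. For potential games without monotonicity, H\"ofer \cite{Ho} proved that all discounted equilibria converge as soon as the stationary equilibrium is unique. In the opposite direction, Cirant \cite{Ci} and Cirant and Nurbekyan \cite{CN} constructed particular oscillating solutions for aggregating couplings, and Masoero \cite{Ma} gave a potential game whose minimizers do not converge. In those examples the coupling is at one's disposal. Here it is imposed by the model, and only the base space can vary.

Our results are the following, for a closed connected manifold of dimension $d$ and smooth equilibria with positive density.
\begin{enumerate}
\item There is a constant $\Lambda_d$, depending only on $d$, such that if $\nu^2\ge\Lambda_d\kappa$, then \eqref{sys:MFG} has an equilibrium for every metric, every $r>0$ and every smooth positive $m_0$. Moreover, for every equilibrium, $v$ and $\log m$ are then bounded with all their derivatives, uniformly in time (Theorem \ref{thm:exist}).
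\item Let $d\geq3$ and let $\nu,\kappa,r>0$ be arbitrary. For a $C^0$-dense and $C^2$-open set of metrics, and for all smooth positive $m_0$ outside a meagre set, there is no equilibrium along which $\log m_t$ converges uniformly. If $\nu^2\ge\Lambda_d\kappa$, there is none along which $m_t$ converges weakly (Theorem \ref{thm:main}).
\end{enumerate}
The second statement covers all the equilibria issued from $m_0$, and $m_0$ need not be close to the stationary density. Hence convergence cannot be restored by selecting among them. The first statement is what gives it content, and for this it matters that the threshold does not depend on the metric, since our metrics are built after $\nu$ is fixed.

The instability comes from a mismatch between two diffusions. Near the stationary density $\bar m$, mass moves through the weight $\bar m$, while the cost reacts through the weight $\bar m^\gamma$, with $\gamma=\nu^2/(\nu^2+\kappa)<1$. A thin, almost empty layer can block the first diffusion and be invisible to the second. We use such a layer to produce an unstable mode, and Lohkamp's theorem \cite{Lo} to generate the layer by the curvature of the base space. The linearized problem then has a negative index. In finite dimension, this is the case of non-existence in the count of Blanchard and Kahn \cite{BK}. An argument in the spirit of the Sard--Smale theorem \cite{Sm} makes the obstruction global.

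In Section 2, we rewrite the game as a semilinear system and describe its stationary equilibrium. Section 3 contains the a priori estimates and the existence theorem. We construct the unstable metrics in Section 4 and prove generic non-convergence in Section 5. Some classical facts are collected in the appendix.

\section{The dynamic curvature mean field game}

In this section, we fix the notion of equilibrium and introduce the unknowns used in the rest of the paper. Throughout, $M$ is a closed connected manifold of dimension $d$, and metrics are smooth. In \cite{BR} one has $\nu=1$, and both $\kappa=1$ and $\kappa=2$ occur, so we keep these parameters free.

\begin{definition}[Equilibrium]
Let $m_0$ be a smooth positive probability density. An \emph{equilibrium} issued from $m_0$ is a solution $(v,m)\in C^\infty([0,\infty)\times M)^2$ of \eqref{sys:MFG} such that $m>0$ and $v$ is bounded.
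\end{definition}

\subsection{A change of unknowns}

Set
\[
\sigma=\sqrt{\nu^2+\kappa},\quad n=\frac\nu\sigma,\quad \gamma=n^2\in(0,1),\quad \beta=\frac{1-\gamma}{4},\quad \rho=\frac r\sigma,\quad \alpha=\rho n,\quad W=\frac{R^g}{\sigma^2},
\]
and define $\theta(t)=\log m(t/\sigma)$ and $\phi(t)=\sigma^{-1}v(t/\sigma)+n\theta(t)$. A direct computation turns the equations of \eqref{sys:MFG} into
\begin{equation}\label{sys:S}
\begin{cases}
\partial_t\theta=\Delta\phi+\nabla\phi\cdot\nabla\theta,\\
\partial_t\phi=\Delta\theta+\frac12|\nabla\phi|^2+\frac\gamma2|\nabla\theta|^2+\rho\phi-\alpha\theta-W.
\end{cases}
\end{equation}
The boundedness of $v$ is that of $\rho\phi-\alpha\theta$. The system is invariant under $(\theta,\phi)\mapsto(\theta+c,\phi+nc)$ for $c\in\dR$, so the normalization of the mass plays no role.

As in the Hopf--Cole transformation for quadratic MFG \cite{Gu}, the principal part is diagonal in the unknowns $\theta\pm\phi$. The functions $\Phi=e^{(\theta-\phi)/2}$ and $\Psi=e^{(\theta+\phi)/2}$ satisfy
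\begin{equation}\label{eq:HC}
\partial_t\Phi+\Delta\Phi=V_0\Phi,\qquad-\partial_t\Psi+\Delta\Psi=V_0\Psi,\qquad V_0=\beta|\nabla\theta|^2+\tfrac12(W-\rho\phi+\alpha\theta).
\end{equation}

\subsection{The stationary equilibrium}

For a time-independent solution, the first equation of \eqref{sys:S} reads $\div(e^\theta\nabla\phi)=0$, so $\phi$ is constant. By the invariance above we may take $\phi=0$, and we recover the reduction of \cite{BR},
\begin{equation}\label{eq:stat}
\Delta\vartheta+\frac\gamma2|\nabla\vartheta|^2-\alpha\vartheta=W.
\end{equation}

\begin{lemma}\label{lem:stat}
For any metric $g$ and any smooth function $W$, equation \eqref{eq:stat} has a unique smooth solution $\vartheta[g,W]$, and $|\vartheta[g,W]|\le\|W\|_\infty/\alpha$. If $g_k\to g$ and $W_k\to W$ uniformly, then $\vartheta[g_k,W_k]\to\vartheta[g,W]$ in $L^2$.
\end{lemma}

\begin{proof}
Uniqueness and the bound follow from the maximum principle. For $\Theta=e^{\gamma\vartheta/2}$ the equation is $\Delta\Theta=(\frac\gamma2W+\alpha\log\Theta)\Theta$. It has ordered positive constant sub- and supersolutions, which gives existence. Along the sequence, $\Theta_k$ is bounded above and away from zero, hence bounded in $H^1$ by the equation. Any limit point is a weak solution with the same bounds, so it is smooth and equal to $\Theta$.
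\end{proof}

The game thus has exactly one stationary equilibrium. Its density is proportional to $e^{\bar\theta}$, where $\bar\theta=\vartheta[g,R^g/\sigma^2]$. Write $L_s=\Delta+s\nabla\bar\theta\cdot\nabla$. The linearization of \eqref{sys:S} at $(\bar\theta,0)$ is
\begin{equation}\label{eq:lin}
\partial_t\eta=L_1\psi,\qquad\partial_t\psi=(L_\gamma-\alpha)\eta+\rho\psi,
\end{equation}
and eliminating $\psi$ gives
\begin{equation}\label{eq:K}
\partial_t^2\eta-\rho\,\partial_t\eta=\mc K\eta,\qquad\text{where }\ \mc K=L_1(L_\gamma-\alpha).
\end{equation}

\section{Smooth equilibria when the noise is large}

In this section, we prove estimates that are uniform in time, and we deduce the existence of equilibria. Let $\theta_0=\log m_0$, $L=\Delta+\nabla\theta_0\cdot\nabla$ and $P_h=e^{hL}$. All integrals in this section are taken with respect to the probability measure $\mu=m_0\,dvol$, for which $L$ is symmetric.

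Set $F=\frac12(\theta-\theta_0-\phi)$ and $G=\frac12(\theta-\theta_0+\phi)$. Then \eqref{eq:HC} and the initial condition become
\begin{equation}\label{sys:FG}
\begin{cases}
\partial_tF+LF+|\nabla F|^2=V,\\
-\partial_tG+LG+|\nabla G|^2=V,\\
F(0)+G(0)=0,
\end{cases}
\end{equation}
with
\begin{equation}\label{eq:V}
V=\beta|\nabla\theta|^2+\tfrac12(W-\rho\phi+\alpha\theta)-\tfrac12\Delta\theta_0-\tfrac14|\nabla\theta_0|^2.
\end{equation}
The main estimate uses only the size of $V$.

\begin{proposition}\label{prop:apriori}
There exists $\beta_d\in(0,\frac1{18}]$, depending only on $d$, with the following property. Let $T\in[1,\infty]$, and let $(F,G,V)$ be smooth functions solving \eqref{sys:FG} up to time $T$, with $F(T)=0$ if $T<\infty$. Suppose that, for some $K\ge1$,
\begin{equation}\label{hyp:V}
-K\le V\le K+\beta_d|\nabla(F+G)|^2.
\end{equation}
Then, for every $\tau\in(0,\frac14]$ and at every time,
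\[
\osc F+\osc G+\log\big(1+\|\nabla F\|_\infty+\|\nabla G\|_\infty\big)\le C_\tau+C\tau K.
\]
Here $C$ depends only on $(M,g,m_0)$, and $C_\tau$ depends also on $\tau$.
\end{proposition}

The proof occupies the next two subsections. There, $N$ denotes a quantity of the form $C_\tau+C\tau K$ which may change from line to line, and $x\lesssim y$ means $x\le y+N$. Since $\log K\le\tau K-\log\tau$, fixed powers of $K$ are bounded by $e^N$. We write
\[
a=\nabla F,\quad b=\nabla G,\quad w=e^{F+G},\quad Q=a+b,\quad A(t)=\max_MF(t),\quad\hat F=F-A\le0.
\]
We have $(\partial_t+L)e^F=Ve^F$ and $(-\partial_t+L)e^G=Ve^G$. Hence, for any smooth $z$,
\begin{equation}\label{eq:transport}
\frac d{dt}\int wz=\int w\,(\partial_tz+Lz+2a\cdot\nabla z)=\int w\,(\partial_tz-Lz-2b\cdot\nabla z).
\end{equation}
In particular $\int w=1$.

\subsection{Exponential moments}

The first lemma plays the role of a Harnack inequality. The use of an exponent that varies in time is borrowed from the hypercontractivity of Hamilton--Jacobi equations \cite{BGL}.

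\begin{lemma}\label{lem:exp}
Under the assumptions of Proposition \ref{prop:apriori}, we have at every time
\[
\int\big(w^{1/6}+w^{-1/6}+e^{-\hat F/3}+e^{G+A}\big)\le e^N.
\]
\end{lemma}

\begin{proof}
Fix $s\in\{\frac13,\frac23\}$ and set
\[
f=sG-(1-s)F=s\log w-F=G-(1-s)\log w.
\]
For $|c|\le1$ let $\lambda_c(t)=\frac1c\log\int e^{cf}$, with $\lambda_0=\int f$. Denote by $\langle\cdot\rangle_c$ the mean for the probability measure proportional to $e^{cf}\mu$, and let $I_c=\langle|\nabla f|^2\rangle_c$. Since
\[
\partial_tf=L\big(sG+(1-s)F\big)+s|b|^2+(1-s)|a|^2-V,
\]
an integration by parts gives
\[
\partial_t\lambda_c=\big\langle s(1-cs)|b|^2+(1-s)(1+c(1-s))|a|^2-V\big\rangle_c.
\]
Both coefficients are at least $\frac29$, and $V\le K+\frac19(|a|^2+|b|^2)$. Therefore
\begin{equation}\label{eq:dlambda}
\partial_t\lambda_c\ge\tfrac19I_c-K.
\end{equation}

\emph{Step 1: from $c=1$ to $c=-1$.} The quantity $c^2\partial_c\lambda_c$ is the entropy of the above probability measure relative to $\mu$. By \eqref{eq:LSI},
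\[
0\le\partial_c\lambda_c\le C_0I_c\qquad\text{and}\qquad\partial_c\lambda_c\le\frac\tau{36}I_c+\frac{C_\tau}{c^2}.
\]
Let $c_1=\min(\frac12,\frac\tau{36C_0})$. On a time interval of length $\tau$, let $c(t)$ decrease piecewise linearly from $1$ to $-1$, spending the time $\tau/2$ in $[-c_1,c_1]$ and $\tau/4$ in each of the two other parts. Its speed is at most $1/(9C_0)$ in the middle part, and at most $4/\tau$ elsewhere. With \eqref{eq:dlambda}, we get $\frac d{dt}\lambda_{c(t)}(t)\ge-K-C_\tau$, so that
\begin{equation}\label{eq:cross}
\lambda_1(t)\lesssim\lambda_{-1}(t+\tau)\qquad\text{for }t\le T-\tau.
\end{equation}

\emph{Step 2: upper bounds.} Since $V\ge-K$, the comparison principle gives
\begin{equation}\label{eq:sub}
e^{F(t)}\le e^{Kh}P_he^{F(t+h)},\qquad e^{G(t+h)}\le e^{Kh}P_he^{G(t)}.
\end{equation}
From this and \eqref{eq:dlambda},
\begin{equation}\label{eq:mono}
A(t)\lesssim A(t'),\qquad\lambda_{\pm1}(t)\lesssim\lambda_{\pm1}(t')\qquad\text{for }t\le t'\le t+2\tau.
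\end{equation}
By the Cauchy--Schwarz inequality and $\int w^s\le1$, we have $\int e^{F/2}=\int w^{s/2}e^{-f/2}\le e^{-\lambda_{-1}/2}$. Thus $\int e^F\le e^{(A-\lambda_{-1})/2}$, and \eqref{eq:sub} and \eqref{eq:ultra} yield, for $h\le1$,
\[
A(t)\le C+Kh-\tfrac d2\log h+\tfrac12A(t+h)-\tfrac12\lambda_{-1}(t+h).
\]
We iterate this with the steps $h=2^{-k}\tau$, $k\ge1$, and use \eqref{eq:mono}. The same argument applies backward in time to $B(t)=\max_MG(t)$, starting from $\int e^{G/2}\le e^{\lambda_1/2}$. We obtain
\begin{equation}\label{eq:AB}
A(t)\lesssim-\lambda_{-1}(t)\ \text{ for }t\le T-\tau,\qquad B(t)\lesssim\lambda_1(t)\ \text{ for }t\ge\tau.
\end{equation}
Note also that $A+B\ge0$, because $\int w=1$.

\emph{Step 3: conclusion.} We claim that, at every time,
\begin{equation}\label{eq:pinch}
-A\lesssim\lambda_{-1}\le\lambda_1\lesssim-A.
\end{equation}
By \eqref{eq:cross}, \eqref{eq:mono} and \eqref{eq:AB},
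\begin{align*}
&\lambda_1(t)\lesssim\lambda_{-1}(t+\tau)\lesssim-A(t+\tau)\lesssim-A(t)&&\text{if }t\le T-2\tau,\\
&-A(t)\lesssim-A(t-\tau)\le B(t-\tau)\lesssim\lambda_1(t-\tau)\lesssim\lambda_{-1}(t)&&\text{if }t\ge2\tau.
\end{align*}
If $t>T-2\tau$, we use $f(T)=s\log w$ to write $\lambda_1(t)\lesssim\lambda_1(T)\le0=-A(T)\lesssim-A(t)$. If $t<2\tau$, we use $f(0)=-F(0)$ to write $-A(t)\lesssim-A(0)\le\lambda_{-1}(0)\lesssim\lambda_{-1}(t)$. This proves \eqref{eq:pinch}.

In other words, $f_s=s\log w-\hat F$ satisfies $\int e^{\pm f_s}\le e^N$ for both values of $s$. Since
\[
\tfrac16\log w=\tfrac12f_{2/3}-\tfrac12f_{1/3},\qquad-\tfrac13\hat F=\tfrac23f_{1/3}-\tfrac13f_{2/3},
\]
H\"older's inequality bounds the first three terms of the lemma. For the last one, we have $B\lesssim\lambda_1\lesssim-A$ if $t\ge\tau$. If $t<\tau$, then \eqref{eq:sub} and $f(0)=G(0)$ give $\log\int e^{G(t)}\lesssim\lambda_1(0)\lesssim\lambda_1(t)\lesssim-A(t)$.
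\end{proof}

\subsection{The gradient estimate}

We now use Bernstein's method, integrated against the density as in the adjoint method \cite{Ev}. Let $p=14(d+3)$ and
\[
S=(|a|^p+|b|^p)^{1/p},\qquad D=\big(|a|^{p-2}|\nabla a|^2+|b|^{p-2}|\nabla b|^2\big)^{1/2},\qquad Z=|a|^{p-2}a+|b|^{p-2}b.
\]
We denote by $C_d$ constants that depend only on $d$. The standard monotonicity and Lipschitz inequalities for $\xi\mapsto|\xi|^{p-2}\xi$, applied at $a$ and $-b$, and a differentiation give
\begin{equation}\label{eq:Z}
\begin{gathered}
S^{p-2}|Q|^2\le C_d\,Z\cdot Q,\qquad|Z|\le C_dS^{p-2}|Q|,\\
|\nabla Z|\le C_dS^{p/2-1}D,\qquad|\nabla(S^p)|\le C_dS^{p/2}D.
\end{gathered}
\end{equation}
The two equations have to be treated together, because the proof relies on the fact that $Z$ vanishes with $Q$.

\begin{lemma}\label{lem:grad}
Under the assumptions of Proposition \ref{prop:apriori}, if $\beta_d$ is small enough in terms of $d$, then $\int_J\int wS^p\,dt\le e^N$ for every time interval $J$ of length one.
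\end{lemma}

\begin{proof}
Introduce
\begin{gather*}
\mc E=\frac1p\int w(|a|^p-|b|^p),\qquad\mc N=\int wS^p,\qquad\mc M=\int wS^{p-2},\\
\mc D=\int wD^2,\qquad\mc J=\int w|Q|^4S^{p-2}.
\end{gather*}
Since $Q=\nabla\log w$, every $C^1$ vector field $Y$ satisfies
\begin{equation}\label{eq:ibp}
\int w\,(Y\cdot Q+\div Y+Y\cdot\nabla\theta_0)=0.
\end{equation}

\emph{Step 1: a Hardy inequality.} Take $Y=S^{4-2p}|Z|^2Z$. As a function of $(a,b)$, it is smooth away from the origin and homogeneous of degree $p+1$, hence $C^1$. By \eqref{eq:Z} and $|Q|\le2S$,
\[
|Q|^4S^{p-2}\le C_d\,Y\cdot Q,\qquad|Y|\le C_d|Q|^3S^{p-2},\qquad|\div Y|\le C_d|Q|^2S^{p/2-1}D.
\]
So \eqref{eq:ibp} gives $\mc J\le C_d\mc J^{1/2}\mc D^{1/2}+C\mc J^{3/4}\mc M^{1/4}$, and therefore
\begin{equation}\label{eq:hardy}
\mc J\le C_d\mc D+C\mc M.
\end{equation}

\emph{Step 2: the evolution of $\mc E$.} By Bochner's formula for $L$,
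\begin{align*}
\tfrac1p(\partial_t+L+2a\cdot\nabla)|a|^p&\ge|a|^{p-2}\big(|\nabla a|^2-C|a|^2+a\cdot\nabla V\big),\\
\tfrac1p(-\partial_t+L+2b\cdot\nabla)|b|^p&\ge|b|^{p-2}\big(|\nabla b|^2-C|b|^2+b\cdot\nabla V\big).
\end{align*}
With \eqref{eq:transport}, this gives $\mc E'\ge\mc D-C\mc N+\int wZ\cdot\nabla V$. We apply \eqref{eq:ibp} to $Y=VZ$. Using $|V|\le K+\beta_d|Q|^2$, \eqref{eq:Z}, the Cauchy--Schwarz inequality and then \eqref{eq:hardy}, we find
\begin{align*}
\Big|\int wZ\cdot\nabla V\Big|&\le\int w\,(K+\beta_d|Q|^2)S^{p/2-1}\big(C_d|Q|^2S^{p/2-1}+C_dD+CS^{p/2-1}\big)\\
&\le\big(K\mc M^{1/2}+\beta_d\mc J^{1/2}\big)\big(C_d\mc J^{1/2}+C_d\mc D^{1/2}+C\mc M^{1/2}\big)\\
&\le\big(C_d\beta_d+\tfrac14\big)\mc D+CK^2\mc M.
\end{align*}
We fix $\beta_d\le\frac1{18}$ so that $C_d\beta_d\le\frac14$ in the last line. Since $K^2\mc M\le K^p+\mc N$, we obtain
\begin{equation}\label{eq:dE}
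\mc E'\ge\tfrac12\mc D-C\mc N-CK^p.
\end{equation}

\emph{Step 3: interpolation.} We have $w=e^{\hat F}e^{G+A}$ with $\hat F\le0$, so Lemma \ref{lem:exp} gives
\[
\mc H:=\int w(1+|\hat F|)^{2p}\le C\int e^{G+A}\le e^N.
\]
Apply \eqref{eq:ibp} to $Y=\hat F|a|^{p-2}a$, and note that $S^p\le C(|a|^p+S^{p-1}|Q|)$. By H\"older's inequality,
\begin{align*}
\mc N&\le C\int w(1+|\hat F|)\big(S^{p-1}|Q|+S^{p/2-1}D+S^{p-1}\big)\\
&\le C\Big(\mc J^{\frac14}\mc N^{\frac34-\frac1{2p}}\mc H^{\frac1{2p}}+\mc D^{\frac12}\mc N^{\frac12-\frac1p}\mc H^{\frac1p}+\mc N^{1-\frac1p}\mc H^{\frac1p}\Big).
\end{align*}
Considering the largest of the three terms, we get $\mc N^{1+2/p}\le e^N(1+\mc J+\mc D)$. By \eqref{eq:hardy}, $\mc M\le1+\mc N$ and Young's inequality, it follows that $\mc N^{1+2/p}\le e^N(1+\mc D)$. Inserting this in \eqref{eq:dE}, we find $\Gamma=e^N\ge1$ such that
\begin{equation}\label{eq:ode}
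\mc E'\ge\Gamma^{-1}\mc N^{1+2/p}-\Gamma.
\end{equation}

\emph{Step 4: conclusion.} As $|\mc E|\le\mc N$, we have $\mc E'\ge|\mc E|^{1+2/p}/(2\Gamma)$ whenever $|\mc E|\ge2\Gamma^2$. At time zero $a=-b$, so $\mc E(0)=0$, and hence $\mc E\ge-2\Gamma^2$. If $\mc E$ exceeded $2\Gamma^2$, it would increase from then on. For $T<\infty$ this contradicts $\mc E(T)\le0$, and for $T=\infty$ it forces a blow-up in finite time. Thus $|\mc E|\le2\Gamma^2$, and it remains to integrate \eqref{eq:ode} over $J$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:apriori}]
Let $q=d+3$, so that $2q=p/7$. By the two lemmas, on any time interval $J$ of length one,
\[
\int_J\int S^{2q}\le\Big(\int_J\int wS^p\Big)^{1/7}\Big(\int_J\int w^{-1/6}\Big)^{6/7}\le e^N.
\]
So $V-|a|^2$ and $V-|b|^2$ are bounded by $e^N$ in $L^q(J\times M)$. We differentiate Duhamel's formula
\[
F(t)=P_{t'-t}F(t')-\int_t^{t'}P_{s-t}(V-|a|^2)(s)\,ds.
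\]
If $T<\infty$ we take $t'=T$. Otherwise we let $t'\to\infty$, using $\|\hat F(t')\|_q\le e^N$. Since $q>d+2$, \eqref{eq:gradP} gives $\|a\|_\infty\le e^N$. As $b(0)=-a(0)$, the forward formula for $G$ then gives $\|b\|_\infty\le e^N$.

Finally, suppose that $\|\nabla u\|_\infty\le e^N$ and $\int e^u\le e^N$. Then $u\ge\max u-1$ on a ball of radius $e^{-N}$, so $\max u\lesssim0$. We apply this to $-\frac13\hat F$ and to $\pm\frac16\log w$, which bounds the oscillations.
\end{proof}

\subsection{Existence and regularity of equilibria}

\begin{theorem}\label{thm:exist}
Let $\Lambda_d=1/(2\beta_d)$ and suppose that $\nu^2\ge\Lambda_d\kappa$. Let $(M,g)$ be a closed connected manifold of dimension $d$, let $r>0$, and let $m_0$ be a smooth positive probability density. Then \eqref{sys:MFG} has an equilibrium issued from $m_0$. For every such equilibrium, $v$, $\log m$ and each of their derivatives are bounded on $[0,\infty)\times M$.
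\end{theorem}

\begin{proof}
The assumption gives $2\beta\le\beta_d$, and therefore
\begin{equation}\label{eq:small}
0\le\beta|\nabla\theta|^2\le\beta_d|\nabla(F+G)|^2+C.
\end{equation}

\emph{Regularity.} For an equilibrium, $\rho\phi-\alpha\theta$ is bounded, so the function \eqref{eq:V} satisfies \eqref{hyp:V} for some $K$. By Proposition \ref{prop:apriori} with $T=\infty$, $\nabla\theta$ and $\nabla\phi$ are bounded. Since $e^\theta$ has mass one, $\theta$ is bounded, and hence so is $\phi$. We then use the parabolic $L^q$ and Schauder estimates on time intervals of length one, at each stage first for $F$ and then for $G$, whose initial value is $-F(0)$. This bounds all derivatives.

\emph{A problem with finite horizon.} Let $T\ge1$. For $(F,G)\in C([0,T];C^1(M))^2$, put $\theta=F+G+\theta_0$, $\phi=G-F$ and $\phi^0=\phi-\int\phi$. Let $\mc V(F,G)$ be the expression \eqref{eq:V} with $\phi^0$ in place of $\phi$. For $s\in[0,1]$, let $\mc T_s(F,G)=(F',G')$ solve \eqref{sys:FG} with the given potential $s\mc V(F,G)$ and with $F'(T)=0$. This amounts to solving a linear backward equation for $e^{F'}$, then a linear forward equation for $e^{G'}$, with a bounded potential and positive data. By parabolic regularity, $(s,F,G)\mapsto\mc T_s(F,G)$ is continuous and compact, and its fixed points are smooth. Moreover $\mc T_0=0$.

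Let $(F,G)$ be a fixed point of $\mc T_s$, and let $O=\max_{t\le T}(\osc F+\osc G)$. At each time $F+G$ vanishes somewhere, because $\int w=1$. Hence $|\theta|+|\phi^0|\le C+2O$, and by \eqref{eq:small} the condition \eqref{hyp:V} holds with $K=C(1+O)$. Proposition \ref{prop:apriori} gives
\[
O\le C_\tau+C\tau(1+O).
\]
Choosing $\tau$ small, we bound $O$, and then $\nabla F$ and $\nabla G$, independently of $s$ and $T$. The equations then give $|F|+|G|\le CT$. By the Leray--Schauder theorem \cite[Theorem 11.6]{GT}, $\mc T_1$ has a fixed point.

\emph{Passage to the limit.} As in the first part of the proof, the functions $\theta$, $\phi^0$ and $j(t)=\frac d{dt}\int\phi$ associated with this fixed point are bounded with all their derivatives, uniformly in $t$ and $T$. Along a sequence $T\to\infty$, they converge in $C^\infty_{loc}$. The limit $(\theta,\phi^0)$ solves \eqref{sys:S} with the additional term $-j(t)$ on the right of the second equation. Adding to $\phi^0$ the bounded function $-\int_t^\infty e^{-\rho(s-t)}j(s)\,ds$ removes this term, and yields an equilibrium.
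\end{proof}

\section{Base spaces with an unstable stationary equilibrium}

In this section, we construct metrics for which the operator $\mc K$ of \eqref{eq:K} has a negative eigenvalue. From now on $\nu,\kappa,r>0$ are arbitrary, and integrals are taken with respect to the Riemannian volume.

\subsection{Unstable pairs}

Let $g$ be a metric and $\vartheta\in L^\infty(M)$, and write $\langle f\rangle$ for the mean of $f$ with the weight $e^\vartheta$. We define compact operators $\mc R$ and $\mc G$ on $L^2(M)$, with values in $H^1$, by requiring that for all $\xi\in H^1$,
\begin{align*}
\int e^{\gamma\vartheta}\big(\nabla\mc Rf\cdot\nabla\xi+\alpha\,\xi\,\mc Rf\big)&=\int e^{\gamma\vartheta}f\xi,\\
\int e^\vartheta\,\nabla\mc Gf\cdot\nabla\xi&=\int e^\vartheta(f-\langle f\rangle)\xi,\qquad\langle\mc Gf\rangle=0.
\end{align*}
They do not change when a constant is added to $\vartheta$.

\begin{definition}
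The pair $(g,\vartheta)$ is \emph{unstable} if $\mc R\mc G$ has an algebraically simple negative eigenvalue. We denote by $\mc O$ the set of metrics $g$ such that $(g,\vartheta[g,R^g/\sigma^2])$ is unstable.
\end{definition}

If $g\in\mc O$, then $\mc K$ has a negative eigenvalue. Indeed, let $\mc R\mc G\eta=t\eta$ with $t<0$ and $\eta\neq0$. Then $\eta$ is smooth and not constant, and $\mc G\eta=t(\alpha-L_\gamma)\eta$. Applying $-L_1$ and using $\mc K1=0$, we get $\eta-\langle\eta\rangle=t\,\mc K(\eta-\langle\eta\rangle)$.

We shall use the following standard fact. If real compact operators converge in norm, and the limit has a simple negative eigenvalue, then so do all but finitely many of them. The perturbed eigenvalue is real because it is alone in a small disc centered on the real axis.

\begin{lemma}\label{lem:stable}
Suppose that $g_k\to g$ uniformly, and that $\vartheta_k\to\vartheta$ in $L^2$ with a uniform bound in $L^\infty$. If $(g,\vartheta)$ is unstable, then so is $(g_k,\vartheta_k)$ for $k$ large.
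\end{lemma}

\begin{proof}
Let $f_k\rightharpoonup f$ weakly in $L^2$. The functions $\mc R_kf_k$ and $\mc G_kf_k$ are bounded in $H^1$. The coefficients of the weak formulations converge boundedly and in measure, so these functions converge weakly in $H^1$, hence strongly in $L^2$, to $\mc Rf$ and $\mc Gf$. The same holds along any subsequence. It follows that $\mc R_k\to\mc R$ and $\mc G_k\to\mc G$ in operator norm.
\end{proof}

\subsection{Two communities separated by a thin layer}

Given $(g,\vartheta)$, consider the quadratic form
\[
\mc Q(f)=\int e^\vartheta(f-\langle f\rangle)\,\mc Rf.
\]
It would be nonnegative if $\gamma$ were equal to one.

\begin{lemma}\label{lem:domain}
Let $d\ge3$ and let $g$ be a metric. There exist a smooth function $\vartheta$ and a smooth compact domain $U$, with $U$ and $M\setminus U$ connected, such that $\mc Q(\one_U)<0$.
\end{lemma}

\begin{proof}
Let $c=(1-\gamma)/2$, and let $\chi,\vartheta$ be smooth functions such that $u=\chi e^{-c\vartheta}$ satisfies $\langle u\rangle=0$. Set $f=(\alpha-\Delta-\gamma\nabla\vartheta\cdot\nabla)u$, so that $\mc Rf=u$. Integrating by parts and completing the square,
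\begin{align*}
\mc Q(f)&=\int e^\vartheta\big(|\nabla u|^2+\alpha u^2+2c\,u\nabla\vartheta\cdot\nabla u\big)\\
&=\int e^{\gamma\vartheta}\big(|\nabla\chi|^2+\alpha\chi^2-c^2\chi^2|\nabla\vartheta|^2\big).
\end{align*}
Fix two nonnegative bump functions $\chi_1,\chi_2$ with disjoint supports, with $\chi_1=1$ on some ball. Take $\vartheta$ supported in this ball with $|\vartheta|\le1$, and $\chi=\chi_1-t\chi_2$, where $t$ is determined by $\langle u\rangle=0$. Then $t$ is bounded independently of $\vartheta$. If $\int|\nabla\vartheta|^2$ is large enough, we get $\mc Q(f)<0$. We fix such a $\vartheta$.

The form $\mc Q$ is homogeneous, and it is invariant under the addition of constants since $\mc R1=1/\alpha$. So we may assume $0\le f\le1$. Such a function is a weak $L^2$ limit of indicator functions, and $\mc Q$ is weakly sequentially continuous since $\mc R$ is compact. Hence $\mc Q$ is negative on the indicator function of some measurable set. We approximate this set in measure by a finite union of small disjoint closed balls, and we join the balls by thin tubes along a tree. As $d\ge3$, the complement remains connected.
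\end{proof}

\begin{proposition}\label{prop:wall}
Let $d\ge3$. For every metric $g$, there is a smooth function that forms an unstable pair with $g$.
\end{proposition}

\begin{proof}
Let $\vartheta$ and $U$ be given by Lemma \ref{lem:domain}. Fix $s$ with $1<s<\min(2,1/\gamma)$. For small $\varepsilon>0$, set
\[
\Omega_\varepsilon=\{0<\dist(\cdot,U)<\varepsilon\},\qquad\vartheta_\varepsilon=\vartheta+s(\log\varepsilon)\one_{\Omega_\varepsilon},\qquad\|u\|_\varepsilon^2=\int e^{\vartheta_\varepsilon}(u^2+|\nabla u|^2),
\]
and let $\mc R_\varepsilon,\mc G_\varepsilon$ be the operators of $(g,\vartheta_\varepsilon)$. It suffices to show that this pair is unstable for some $\varepsilon$, since $\vartheta_\varepsilon$ can then be mollified by Lemma \ref{lem:stable}.

\emph{Step 1: compactness.} The trace inequality on $\partial U$ and an integration along the normals give
\[
\int_{\Omega_\varepsilon}u^2\le C\varepsilon\|u\|_{H^1(U)}^2+C\varepsilon^2\int_{\Omega_\varepsilon}|\nabla u|^2\le C\varepsilon^{2-s}\|u\|_\varepsilon^2.
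\]
In particular $\|u\|_2\le C\|u\|_\varepsilon$. The domains $M\setminus(U\cup\Omega_\varepsilon)$ have uniformly bounded $H^1$ extension operators. By Rellich's theorem, a family with $\|u_\varepsilon\|_\varepsilon\le C$ is therefore relatively compact in $L^2(M)$ as $\varepsilon\to0$. If in addition $\int e^{\vartheta_\varepsilon}|\nabla u_\varepsilon|^2\to0$, its limit points are constant on $U$ and on $M\setminus U$.

\emph{Step 2: the layer is invisible to $\mc R_\varepsilon$.} Let $u_\varepsilon=\mc R_\varepsilon f$. The energy estimate is
\[
\int e^{\gamma\vartheta_\varepsilon}(u_\varepsilon^2+|\nabla u_\varepsilon|^2)\le C\|f\|_2^2.
\]
It implies $\|u_\varepsilon\|_\varepsilon\le C\|f\|_2$, so the operators $\mc R_\varepsilon$ are uniformly bounded. It also shows that $\one_{M\setminus\Omega_\varepsilon}\nabla u_\varepsilon$ is bounded in $L^2$, and that
\[
\int_{\Omega_\varepsilon}|\nabla u_\varepsilon|\le C\varepsilon^{(1-\gamma s)/2}\|f\|_2\longrightarrow0.
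\]
Hence any limit point of $u_\varepsilon$ belongs to $H^1(M)$, and its gradient is the weak limit of $\one_{M\setminus\Omega_\varepsilon}\nabla u_\varepsilon$. Passing to the limit with smooth test functions, we identify it with $\mc Rf$. Thus $\mc R_\varepsilon f\to\mc Rf$ in $L^2$ for each $f$.

\emph{Step 3: the layer is a barrier for $\mc G_\varepsilon$.} Let $0<\lambda_1^\varepsilon\le\lambda_2^\varepsilon\le\cdots$ be the nonzero eigenvalues of the form $\int e^{\vartheta_\varepsilon}|\nabla u|^2$ in $L^2(e^{\vartheta_\varepsilon}dvol)$, with orthonormal eigenfunctions $y_i^\varepsilon$. The test function $(1-\dist(\cdot,U)/\varepsilon)_+$ gives $\lambda_1^\varepsilon\le C\varepsilon^{s-1}\to0$.

Let $y$ be a multiple of $\one_U-\langle\one_U\rangle$ with $\int e^\vartheta y^2=1$. By Step 1, normalized eigenfunctions of mean zero whose eigenvalues tend to zero can only accumulate at $\pm y$. So $y_1^\varepsilon\to y$ in $L^2$ for a suitable choice of signs, and by orthogonality $\lambda_2^\varepsilon$ stays bounded away from zero. The spectral decomposition then gives
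\[
\Big\|\mc G_\varepsilon f-\frac{y_1^\varepsilon}{\lambda_1^\varepsilon}\int e^{\vartheta_\varepsilon}y_1^\varepsilon f\Big\|_\varepsilon\le C\|f\|_2.
\]
Therefore $\lambda_1^\varepsilon\mc G_\varepsilon$ converges in operator norm to $\Pi:f\mapsto y\int e^\vartheta yf$.

Since $\Pi$ has rank one, Step 2 shows that $\lambda_1^\varepsilon\mc R_\varepsilon\mc G_\varepsilon\to\mc R\Pi$ in operator norm. The operator $\mc R\Pi$ has rank one, and it has the simple eigenvalue $\int e^\vartheta y\,\mc Ry=\mc Q(y)<0$. Hence $(g,\vartheta_\varepsilon)$ is unstable for small $\varepsilon$.
\end{proof}

\subsection{Realization by the scalar curvature}

It remains to make this function the stationary state of a game. We rely on the following result.

\begin{theorem}[Lohkamp \cite{Lo}, see also {\cite[Theorem 1.1]{ART}}]\label{thm:lohkamp}
Let $(M,g_0)$ be a closed manifold of dimension $d\ge3$, and let $R$ be a smooth function with $R<R^{g_0}$. For every $\varepsilon>0$, there is a smooth metric $g$ such that $\|g-g_0\|_{C^0}<\varepsilon$ and $R-\varepsilon<R^g<R$.
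\end{theorem}

\begin{theorem}\label{thm:dense}
Let $d\ge3$ and $\nu,\kappa,r>0$. In the set of smooth metrics on $M$, the set $\mc O$ is open for the $C^2$ topology and dense for the $C^0$ topology.
\end{theorem}

\begin{proof}
Openness follows from Lemmas \ref{lem:stat} and \ref{lem:stable}. Given $g_0$, take a smooth $\vartheta$ such that $(g_0,\vartheta)$ is unstable. Let $W_*$ be the left-hand side of \eqref{eq:stat}, computed for $g_0$, so that $\vartheta=\vartheta[g_0,W_*]$. After adding a large constant to $\vartheta$, we have $\sigma^2W_*<R^{g_0}$. Theorem \ref{thm:lohkamp} provides metrics such that $g_k\to g_0$ and $R^{g_k}/\sigma^2\to W_*$ uniformly. By the same two lemmas, $g_k\in\mc O$ for $k$ large.
\end{proof}

\begin{remark}
If $R^g$ is constant, then $\mc K=\Delta(\Delta-\alpha)$ is nonnegative, so $g\notin\mc O$. For $d\geq3$, such a base space is nevertheless made unstable by a deformation that multiplies all distances by factors arbitrarily close to one.
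\end{remark}

\section{Generic non-convergence of equilibria}

In this section, we show that if $\mc K$ has a negative eigenvalue, then convergent equilibria can only start from a meagre set.

\subsection{Settling solutions}

\begin{definition}
A smooth solution $(\theta,\phi)$ of \eqref{sys:S} on $[0,\infty)\times M$, of any mass, is \emph{settling} if it is bounded with each of its derivatives, and if $(\nabla\theta,\nabla\phi)\to(\nabla\bar\theta,0)$ uniformly as $t\to\infty$. We denote by $\mc S$ the set of settling solutions.
\end{definition}

The next lemma needs no assumption on the noise.

\begin{lemma}\label{lem:upgrade}
If $(v,m)$ is an equilibrium such that $\log m_t$ converges uniformly as $t\to\infty$, then $(\theta,\phi)$ is settling.
\end{lemma}

\begin{proof}
The functions $\theta$ and $\phi$ are bounded. So the functions $\Phi,\Psi$ of \eqref{eq:HC} are bounded above and away from zero, and
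\[
|(\partial_t+\Delta)\Phi|+|(\partial_t-\Delta)\Psi|\le C(1+|\nabla e^\theta|^2),\qquad e^\theta=\Phi\Psi.
\]
Let $q=d+3$. We use the Gagliardo--Nirenberg inequality $\|\nabla u\|_{2q}^2\le C\|u\|_\infty\|u\|_{W^{2,q}}$ twice. Applied to $\Phi$ and $\Psi$, it gives $\|e^\theta\|_{W^{2,q}}\le C(\|\Phi\|_{W^{2,q}}+\|\Psi\|_{W^{2,q}})$. Next, the family $(e^{\theta(t)})_{t\ge0}$ is relatively compact in $C(M)$, so it has a finite $\varepsilon$-net made of smooth functions. Applying the inequality to the difference with the nearest element of the net, we get
\[
\|\nabla e^\theta\|_{2q}^2\le C\varepsilon\|e^\theta\|_{W^{2,q}}+C_\varepsilon.
\]
For $t_0\ge1$, let $y(s)$ be the norm of $(\Phi,\Psi)$ in $L^q(t_0-s,t_0+s;W^{2,q})$. Maximal regularity, with a cut-off in time, gives
\[
y(s)\le C\varepsilon\,y(s')+\frac{C_\varepsilon}{s'-s}\qquad\text{for }\tfrac12\le s<s'\le1.
\]
We choose $\varepsilon$ with $C\varepsilon\le\frac14$ and iterate along $s=1-2^{-k}$. This bounds $y(\frac12)$ independently of $t_0$. Since $q>d+2$, the parabolic embeddings and the Schauder estimates then bound all derivatives.

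Any sequence of time translates of $(\theta,\phi)$, by times tending to infinity, now has a subsequence converging in $C^\infty_{loc}$ to a solution of \eqref{sys:S} whose first component does not depend on time. For this limit, the first equation gives $\nabla\phi=0$. The second one then shows that $\theta$ solves \eqref{eq:stat} up to an additive constant, so $\nabla\theta=\nabla\bar\theta$ by Lemma \ref{lem:stat}.
\end{proof}

\subsection{The index of the linearized game}

Suppose that $\mc K$ has an eigenvalue $-\omega^2<0$. Write \eqref{eq:lin} as $\partial_tz=\mc Az$, with $z=(\eta,\psi)$. The operator $\mc A$ is a first order perturbation of the self-adjoint operator $(\eta,\psi)\mapsto(\Delta\psi,\Delta\eta)$. So for $0\le\operatorname{Re}\lambda\le\rho$ and $|\operatorname{Im}\lambda|$ large, $\lambda-\mc A$ is invertible and
\begin{equation}\label{eq:res}
|\lambda|\,\|z\|_2+\|z\|_{H^2}\le C\|(\lambda-\mc A)z\|_2.
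\end{equation}
The resolvent is compact, so this strip contains finitely many eigenvalues. Both roots of $\lambda^2-\rho\lambda+\omega^2$ have a positive real part. We fix $\delta\in(0,\rho/2)$, smaller than these real parts, such that $\mc A$ has no eigenvalue on the line $\operatorname{Re}\lambda=\delta$. Then \eqref{eq:res} holds on the whole line.

We work in the Hilbert spaces of pairs of functions
\[
\mc X=\{z:\ e^{-\delta t}z\in H^1(\dR_+;L^2)\cap L^2(\dR_+;H^2)\},\qquad\mc Y=\{f:\ e^{-\delta t}f\in L^2(\dR_+;L^2)\}.
\]
For $z=(\eta,\psi)\in\mc X$, we set $\tr z=\eta(0)\in H^1(M)$.

\begin{proposition}\label{prop:index}
Suppose that $\mc K$ has a negative eigenvalue, and let $\mc L:\mc X\to\mc Y$ be the linearization of \eqref{sys:S} at a settling solution.
\begin{enumerate}
\item The operator $(\mc L,\tr):\mc X\to\mc Y\times H^1$ has a finite-dimensional kernel $\mc Z$. Its range is closed, of codimension strictly larger than $\dim\mc Z$.
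\item The operator $\mc L$ is onto.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mc L_\infty=\partial_t-\mc A$. The difference $\mc L-\mc L_\infty$ is of first order in space, with coefficients that tend to zero as $t\to\infty$. It is therefore compact from $\mc X$ to $\mc Y$. By \eqref{eq:res} and the Fourier transform in time, $\mc L_\infty$ is an isomorphism between the analogues of $\mc X$ and $\mc Y$ on the whole line $t\in\dR$. In particular, $\mc L_\infty:\mc X\to\mc Y$ is onto.

1. Compact perturbations preserve semi-Fredholm operators and their index \cite[Theorem IV.5.26]{Ka}. So it suffices to show that $(\mc L_\infty,\tr)$ has closed range, is injective, and is not onto.

Let $\chi(t)$ be a cut-off equal to one near $0$ and to zero for $t\ge1$. We estimate $(1-\chi)z$ by the isomorphism on the line. The function $\chi(\eta-\psi)$ solves a backward heat equation and vanishes at $t=1$. The function $\chi(\eta+\psi)$ solves a forward heat equation, with initial value $2\eta(0)-(\eta-\psi)(0)$. Maximal regularity for these two equations, in this order, gives
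\[
\|z\|_{\mc X}\le C\big(\|\mc L_\infty z\|_{\mc Y}+\|\tr z\|_{H^1}+\|z\|_{L^2(0,1;H^1)}\big).
\]
The restriction map $\mc X\to L^2(0,1;H^1)$ is compact, so the range is closed.

Let $z\in\mc X$ with $\mc L_\infty z=0$, so that $\eta$ satisfies \eqref{eq:K}. The function $\zeta=e^{-\rho t/2}\eta$ belongs to $L^2(\dR_+;H^2)\cap H^2(\dR_+;H^{-2})$ and solves $\partial_t^2\zeta=(\mc K+\rho^2/4)\zeta$. If $\eta(0)=0$, its odd extension solves the same equation on $\dR$, and its Fourier transform satisfies $(\mc K+\rho^2/4+\xi^2)\hat\zeta(\xi)=0$ for almost every $\xi$. As a lower order perturbation of $\Delta^2$, the operator $\mc K$ has discrete spectrum. Hence $\eta=0$. Then $L_1\psi=0$ and $\partial_t\psi=\rho\psi$, so $\psi=ce^{\rho t}$, and $c=0$ because $\delta<\rho$. This proves injectivity.

Let now $\ell\neq0$ be a smooth real function with $\mc K^*\ell=-\omega^2\ell$. If $\mc L_\infty z=0$, then $y(t)=\int\eta(t)\ell$ satisfies $y''-\rho y'+\omega^2y=0$ and $e^{-\delta t}y\in L^2(\dR_+)$. By the choice of $\delta$, we have $y=0$. Thus $\tr z$ is orthogonal to $\ell$ in $L^2$, and $(0,\ell)$ is not in the range.

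2. As a compact perturbation of a surjection, $\mc L$ has closed range. Let $f=(f_1,f_2)$, with $e^{\delta t}f\in L^2$, satisfy $\int_0^\infty\!\int f\cdot\mc Lz=0$ for all $z\in\mc X$. Extend $f$ by zero, and the coefficients of $\mc L$ smoothly, to $t<0$. No condition is imposed on $z(0)$, so $\mc L^*f=0$ in the sense of distributions on all of $\dR\times M$. For $f_\pm=f_1\pm f_2$, this says that $(\partial_t\pm\Delta)f_\pm$ is a linear expression in $f$ and $\nabla f$, with smooth bounded coefficients. Interior regularity for the two heat operators shows that $f$ is smooth, and Lemma \ref{lem:uc} gives $f=0$. The range of $\mc L$ is thus dense, and equal to $\mc Y$.
\end{proof}

\begin{proposition}\label{prop:meagre}
If $\mc K$ has a negative eigenvalue, then $\{\theta(0):(\theta,\phi)\in\mc S\}$ is meagre in $C^\infty(M)$.
\end{proposition}

\begin{proof}
We have $\mc S\subset\mc X$, and we equip $\mc S$ with the distance $\|z-z'\|_{\mc X}+\|\nabla z-\nabla z'\|_\infty$. The gradients extend continuously to the compact set $[0,\infty]\times M$, so this metric space is separable. It is therefore enough to find, around each $z_*\in\mc S$, a ball $\mc B$ of $\mc S$ such that $\tr\mc B$ is nowhere dense in $C^\infty(M)$.

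Let $\mc L$ and $\mc Z$ be associated with $z_*$, and let $\pi$ be the orthogonal projection of $\mc X$ onto $\mc Z$. The subspace $\tr(\ker\mc L)$ is closed in $H^1$. Since $\mc L$ is onto, its codimension is that of the range of $(\mc L,\tr)$, which exceeds $\dim\mc Z$. As smooth functions are dense in $H^1$, there is a subspace $E\subset C^\infty(M)$ with
\[
\dim E=\dim\mc Z+1,\qquad E\cap\tr(\ker\mc L)=\{0\}.
\]
The operator $(z,h)\mapsto(\mc Lz,\tr z-h,\pi z)$ on $\mc X\times E$ is then injective, and its range is closed. Hence
\[
\|z\|_{\mc X}\le C\big(\|\mc Lz\|_{\mc Y}+\dist_{H^1}(\tr z,E)+\|\pi z\|_{\mc X}\big)\qquad\text{for all }z\in\mc X.
\]

Let $\mc B$ have center $z_*$ and radius $\varepsilon$. The nonlinear terms of \eqref{sys:S} are quadratic in the gradients. So for $z,z'\in\mc B$, the difference $z-z'$ solves the system linearized at $(z+z')/2$, and $\|\mc L(z-z')\|_{\mc Y}\le C\varepsilon\|z-z'\|_{\mc X}$. For $\varepsilon$ small, we deduce
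\begin{equation}\label{eq:lip}
\|z-z'\|_{\mc X}\le C\big(\dist_{H^1}(\tr z-\tr z',E)+\|\pi z-\pi z'\|_{\mc X}\big).
\end{equation}
This inequality extends to the closure $\overline{\mc B}$ of $\mc B$ in $\mc X$, which is bounded.

We draw two consequences. First, $\tr\overline{\mc B}$ is closed in $H^1$: if $\tr z_k$ converges, then $\pi z_k$ converges along a subsequence, and so does $z_k$ by \eqref{eq:lip}. Second, let $h\in C^\infty(M)$. On the set of $z\in\overline{\mc B}$ with $\tr z\in h+E$, inequality \eqref{eq:lip} makes $\tr z$ a Lipschitz function of $\pi z$. Since $\dim\mc Z<\dim E$, the set $\tr\overline{\mc B}\cap(h+E)$ has Lebesgue measure zero in $h+E$. Thus $\tr\overline{\mc B}\cap C^\infty(M)$ is closed in $C^\infty(M)$, and has empty interior.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $M$ be a closed connected manifold of dimension $d\ge3$, and let $\nu,\kappa,r>0$. There is a set $\mc O$ of smooth metrics on $M$, dense for the $C^0$ topology and open for the $C^2$ topology, with the following property. For each $g\in\mc O$, there is a meagre subset $\Sigma_g$ of $C^\infty(M)$ such that, for $h\in C^\infty(M)\setminus\Sigma_g$ and $m_0=e^h/\int e^h$:
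\begin{enumerate}
\item there is no equilibrium of \eqref{sys:MFG} issued from $m_0$ for which $\log m_t$ converges uniformly as $t\to\infty$;
\item if moreover $\nu^2\ge\Lambda_d\kappa$, equilibria issued from $m_0$ exist, and for none of them does $m_t$ converge weakly as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $\mc O$ is that of Theorem \ref{thm:dense}. For $g\in\mc O$ the operator $\mc K$ has a negative eigenvalue, and we let $\Sigma_g$ be the meagre set of Proposition \ref{prop:meagre}. It is invariant under the addition of constants. If $\log m_t$ converges uniformly along an equilibrium issued from $m_0$, then $\log m_0\in\Sigma_g$ by Lemma \ref{lem:upgrade}, so $h\in\Sigma_g$. This proves the first point.

Suppose that $\nu^2\ge\Lambda_d\kappa$. By Theorem \ref{thm:exist} equilibria exist, and for each of them $(\log m_t)_{t\ge0}$ is relatively compact in $C(M)$. Weak convergence of $m_t$ would then imply uniform convergence of $\log m_t$, which the first point excludes.
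\end{proof}

Several questions are left open. Our threshold satisfies $\Lambda_d\ge9$, so the normalization $\nu=1$, $\kappa\in\{1,2\}$ of \cite{BR} is covered by the first point of the theorem but not by the existence result. We do not know whether smooth equilibria always exist below the threshold. The construction does not apply to surfaces, where Theorem \ref{thm:lohkamp} fails by the Gauss--Bonnet formula. Finally, we do not describe the motion that replaces convergence, and in particular we do not know whether it is asymptotically periodic.

\appendix
\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}
\setcounter{subsection}{0}
\setcounter{theorem}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\thetheorem}{\thesubsection.\arabic{theorem}}

\subsection{Reminders on the heat semigroup}

Let $\mu$, $L$ and $P_h$ be as in Section 3. The following estimates are classical on a closed connected manifold, see \cite{BaGL,Da}. For $0<h\le1$,
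\begin{equation}\label{eq:ultra}
\|P_hu\|_\infty\le Ch^{-d/2}\|u\|_1.
\end{equation}
For all $h>0$ and $1<q<\infty$, the gradient bounds for the heat kernel and the spectral gap give
\begin{equation}\label{eq:gradP}
\|\nabla P_hu\|_\infty\le Ch^{-\frac12-\frac d{2q}}e^{-h/C}\|u\|_q,\qquad\|\nabla P_hu\|_\infty\le C\|\nabla u\|_\infty.
\end{equation}
Finally, let $u$ be a smooth positive probability density with respect to $\mu$, and let $I(u)=\int u|\nabla\log u|^2d\mu$. For every $\varepsilon>0$, we have the logarithmic Sobolev inequalities
\begin{equation}\label{eq:LSI}
\int u\log u\,d\mu\le C_0I(u),\qquad\int u\log u\,d\mu\le\varepsilon I(u)+C(\varepsilon).
\end{equation}

\subsection{Unique continuation for forward-backward systems}

The next lemma rests on a classical Carleman estimate, in the manner of Lees and Protter \cite{LP}. We include the proof because both directions of time occur together.

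\begin{lemma}\label{lem:uc}
Let $f=(f_+,f_-)$ be smooth on $\dR\times M$ and vanish for $t\le0$. If $|(\partial_t\pm\Delta)f_\pm|\le C_1(|f|+|\nabla f|)$, then $f=0$.
\end{lemma}

\begin{proof}
Norms are those of $L^2(\dR\times M)$. Let $u$ be smooth and supported in $t_0\le t\le t_1=t_0+h$. For $s>0$, set $y=e^{s(t-t_1)^2}u$ and $H=\pm\Delta-2s(t-t_1)$. An integration by parts in time gives
\[
\mc P:=\big\|e^{s(t-t_1)^2}(\partial_t\pm\Delta)u\big\|^2=\|\partial_ty+Hy\|^2=\|\partial_ty\|^2+\|Hy\|^2+2s\|y\|^2.
\]
Moreover $\|\nabla y\|^2\le\|Hy\|\,\|y\|+2sh\|y\|^2\le((2s)^{-1/2}+h)\mc P$. Hence $\|y\|^2+\|\nabla y\|^2\le2h\mc P$ for $s$ large.

Suppose that $f=0$ for $t\le t_0$. We apply this estimate to $\chi f_\pm$, where $\chi(t)=1$ for $t\le t_0+h/2$ and $\chi(t)=0$ for $t\ge t_1$, and we add the two inequalities. If $h$ is small in terms of $C_1$, the terms in $\chi f$ and $\chi\nabla f$ are absorbed on the left. What remains is
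\[
\big\|e^{s(t-t_1)^2}\chi f\big\|\le Ce^{sh^2/4}\|\chi'f\|.
\]
Letting $s\to\infty$ gives $f=0$ for $t\le t_0+h/2$, and we conclude by induction.
\end{proof}

\end{document}
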